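# ESTIMATION OF CONVOLUTIONS OF GROWING ORDER UNDER ARBITRARY NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ i.i.d. copies of $Y=X+\varepsilon$ and estimate the distribution of the sum of $\ell$ independent copies of $X$, where $\ell$ grows with $n$. We find the minimax rate for every noise distribution. Over a Sobolev ball, once $\ell$ exceeds a multiple of $\log n$, the squared Kolmogorov risk has exact order $\min\{1,\ell(1+\mathbb E\min(\varepsilon^2,\ell))/n\}$. The mean integrated squared error (MISE) has this order divided by $\sqrt\ell$. Thus the smoothness of the noise no longer affects the rate, while its tails do: the noiseless rate is preserved if and only if the noise has finite variance. No moment condition is imposed, and the law of $X$ need not be identifiable. For $\ell\ge\sqrt n$, the Kolmogorov result requires no density and holds with numerical constants. When the noise is known only through a sample of size $M$, a data-driven procedure attains the same Kolmogorov rate with $\min(n,M)$ in place of $n$, and this is optimal.

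## 1. Motivations

An insurer holding $\ell$ policies needs the distribution of the total claim, and must learn it from imperfect records of individual claims. These records follow the model

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,\tag{1}$$

where the $X_j$ have unknown law $P$, the $\varepsilon_j$ have law $Q$, and all these variables are independent. The target is the $\ell$-fold convolution

$$G_\ell=P^{\star\ell},\tag{2}$$

or its density $g_\ell$ when $P$ has a density $f$.

Without noise and for fixed $\ell$, this problem is studied in Frees (1994), Schick and Wefelmeyer (2004), Giné and Mason (2007) and Chesneau et al. (2013). With noise and $\ell=1$, it is the deconvolution problem, whose rates depend on the decay and the zeros of the characteristic function of $Q$. See Carroll and Hall (1988), Fan (1991), Dattner et al. (2011), Dattner and Reiser (2013) and Belomestny and Goldenshluger (2021).

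The closest work is Chesneau, Comte, Mabon and Navarro (2015), who ask how $\ell$ and the noise jointly affect the estimation of $g_\ell$. They prove upper bounds for fixed $\ell$. On Sobolev balls, their rates become parametric for ordinary smooth noise and large $\ell$, but stay logarithmic for Gaussian noise. Their variance bound contains a factor $2^\ell$, so it is uninformative for large portfolios. Growing portfolios are considered by Krätschmer and Zähle (2011) and Lauer and Zähle (2015). These authors estimate risk measures of $G_\ell$ from noiseless data, with $\ell$ of order $n$ and under moment conditions.

We show that for growing $\ell$ the question has a single answer, valid for all noise distributions. On Sobolev balls and for $\ell\ge A\log n$, with $A$ a constant, the minimax squared Kolmogorov risk has exact order

$$\varphi_{n,\ell}=1\wedge\frac{\ell\,\big(1+\mathbb E[\varepsilon_1^2\wedge\ell]\big)}{n}.\tag{3}$$

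The noiseless rate is $\ell/n$. Gaussian noise therefore changes only the constant. So does any noise with finite variance, even one that makes $P$ unidentifiable. Cauchy noise, which is milder than Gaussian noise in classical deconvolution, is now worse: uniformly consistent estimation requires $\ell=o(n^{2/3})$. These facts do not follow from a normal approximation, since $P$ need not belong to any domain of attraction.

For the upper bound, we expand a product estimator as a Rademacher chaos and treat three frequency bands separately. This avoids both moment conditions and logarithmic losses. For the lower bound, we show that a suitable perturbation of an arbitrary noise can be transferred exactly to the signal.

Section 2 treats known noise and Section 3 unknown noise. Section 4 gives examples and shows that the order $\log n$ in the condition on $\ell$ cannot be lowered in general. The proofs are in Section 5, and the classical inequalities they use are stated in Section 6.

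## 2. Estimation with known noise distribution

### 2.1. Notations

We identify integrable functions with finite signed measures. For such a measure $\mu$, let $\mu^*(u)=\int e^{-iux}\mu(dx)$, let $\|\mu\|_1$ be its total variation norm, and set

$$\|\mu\|_K=\sup_x|\mu((-\infty,x])|.$$

The *spectrum* of $\mu$ is the support of $\mu^*$. The $\mathbb L^2$-norm is $\|\cdot\|$. The concentration function of a probability $\mu$ is $\mathcal C(\mu,t)=\sup_x\mu([x,x+t])$. Unless otherwise stated, $c$ and $C$ are positive numerical constants, which may change from line to line.

We make no assumption on $Q$. It enters the bounds through

$$D(t)=\mathbb E\left[1\wedge\frac{(\varepsilon_1-\varepsilon_2)^2}{t^2}\right],\qquad t>0.$$

This function is continuous, nonincreasing and tends to $0$ at infinity, while $t^2D(t)$ is nondecreasing. If $x_0$ is a median of $Q$, the bound $1-\cos x\le2(1\wedge x^2)$ and the usual symmetrization inequalities give

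$$1-|Q^*(u)|^2\le2D(1/|u|),\qquad \frac{D(t)}4\le\mathbb E\left[1\wedge\frac{(\varepsilon_1-x_0)^2}{t^2}\right]\le2D(t).\tag{4}$$

For $b>0$, put

$$\varphi_{n,\ell}(b)=1\wedge\frac{\ell+\ell^2D(b\sqrt\ell)}{n}.$$

By (4), $\varphi_{n,\ell}(b)\asymp\varphi_{n,\ell}$, with constants depending only on $Q$ and $b$.

### 2.2. Estimator

Fix an even real Schwartz function $W$ with $\|W\|_1\le2$ and $0\le W^*\le1$, such that $W^*=1$ on $[-1/2,1/2]$ and $W^*=0$ outside $[-1,1]$. For instance, take for $W^*$ the convolution of $\mathbf 1_{[-3/4,3/4]}$ with a smooth even density supported in $[-1/4,1/4]$ and of squared $\mathbb L^2$-norm at most $8/3$. Write $W_t(x)=W(x/t)/t$.

Assume $2\ell\le n$. Form $\ell$ disjoint blocks $(Y_{j1},\dots,Y_{jm})$ of size $m=\lfloor n/\ell\rfloor$. Call $h>0$ *admissible* if

$$D(h)\le d_n:=\frac1{32}\Big(1\wedge\frac n{\ell^2}\Big).$$

Then $|Q^*|^2\ge15/16$ on $[-1/h,1/h]$, and we set

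$$\hat g_{\ell,h}(x)=\frac1{2\pi}\int_{-1/h}^{1/h}e^{iux}\,W^*(hu)\prod_{j=1}^\ell\left(\frac1{m\,Q^*(u)}\sum_{k=1}^me^{-iuY_{jk}}\right)du.\tag{5}$$

This modifies the estimator of Chesneau et al. (2015) in two ways: the cutoff is smooth, and the $\ell$-th power is replaced by a product of independent factors. Given $b>0$, we choose

$$h_n=\min\{t\ge b:\ D(t)\le d_n\}.\tag{6}$$

This bandwidth does not tend to zero, so only low frequencies are used.

### 2.3. Risk bound for $\hat g_{\ell,h}$

**Theorem 2.1.** *Let $P$ and $Q$ be arbitrary, let $2\ell\le n$, and let $h$ be admissible. Suppose that $s>0$ satisfies*

$$\mathcal C(G_{\lceil\ell/8\rceil},h)\le h/s.\tag{7}$$

*Then $\hat g_{\ell,h}$ is integrable and*

$$\mathbb E\|\hat g_{\ell,h}-W_h\star G_\ell\|_K^2\le C\Big(1\wedge\frac{\ell+\ell^2D(s)}n\Big),\qquad \|W_h\star G_\ell-G_\ell\|_K\le C\Big(1\wedge\frac hs\Big).\tag{8}$$

The number $s$ measures the spread of the sum, and the estimator does not use it. The term $\ell/n$ is present without noise. The term $\ell^2D(s)/n$ measures the noise at the scale of the sum.

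### 2.4. Minimax rates

For $b>0$, $\alpha>0$ and $L\ge1$, consider the classes

$$\mathcal P(b)=\{P:\ \mathcal C(P,b)\le1/2\},\qquad \mathcal G(b)=\{P:\ |P^*(u)|\le e^{-b^2u^2/2}\text{ for all }u\},$$

$$\mathcal S(\alpha,L)=\Big\{\text{densities }f:\ \int|f^*(u)|^2(1+u^2)^\alpha du\le L,\ \ \sup_u|f^*(u)|^2(1+u^2)^\alpha\le L\Big\}.$$

The last one is the ball used by Chesneau et al. (2015). The class $\mathcal P(b)$ only excludes laws that are concentrated at scale $b$; it contains discrete laws. We have $\mathcal G(b)\subset\mathcal P(b)$, and $\mathcal G(b)\subset\mathcal S(\alpha,L)$ when $b^2\ge\alpha+\pi$.

For a class $\mathcal F$, define the minimax risks

$$\mathcal R_K(\mathcal F)=\inf_{\hat F}\sup_{P\in\mathcal F}\mathbb E\sup_x|\hat F(x)-G_\ell((-\infty,x])|^2,\qquad \mathcal R_2(\mathcal F)=\inf_{\hat g}\sup_{P\in\mathcal F}\mathbb E\|\hat g-g_\ell\|^2.$$

The lower bound already holds on the very smooth class $\mathcal G(b)$.

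**Theorem 2.2.** *For every $Q$, every $b$ with $D(b)\le1/32$, and all $n,\ell\ge1$,*

$$\mathcal R_K(\mathcal G(b))\ge c\,\varphi_{n,\ell}(b),\qquad \mathcal R_2(\mathcal G(b))\ge c\,\frac{\varphi_{n,\ell}(b)}{b\sqrt\ell}.$$

Our main result is the following.

**Theorem 2.3.** *Let $Q$ be any probability distribution on $\mathbb R$.*

*(i) If $D(b)\le1/32$ and $\sqrt n\le\ell\le n/2$, then $\mathcal R_K(\mathcal P(b))\asymp\varphi_{n,\ell}(b)$, with numerical constants.*

*(ii) There is a constant $A$ such that, for $A\log n\le\ell\le n/2$,*

$$\mathcal R_K(\mathcal S(\alpha,L))\asymp\varphi_{n,\ell},\qquad \mathcal R_2(\mathcal S(\alpha,L))\asymp\frac{\varphi_{n,\ell}}{\sqrt\ell}.$$

*Here $A$ and the implied constants depend only on $Q,\alpha,L$.*

*(iii) Let $\ell=\ell_n\to\infty$, and let $\mathcal F$ be any of the classes $\mathcal P(b)$ or $\mathcal S(\alpha,L)$. Then $\mathcal R_K(\mathcal F)\to0$ if and only if $\varphi_{n,\ell}\to0$.*

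*The rates in (i) and (ii) are attained by $\hat g_{\ell,h_n}$, with $b=1$ in (ii).*

The estimator in (ii) depends on neither $\alpha$ nor $L$, so adaptation entails no logarithmic loss.

## 3. Estimation with unknown noise distribution

Now $Q$ is unknown. As in Neumann (1997) and Chesneau et al. (2015), we observe an independent sample $\varepsilon'_1,\dots,\varepsilon'_M$ from $Q$.

### 3.1. Risk bound for fixed $h$

A bias in the estimation of $1/Q^*$ would accumulate over the $\ell$ factors of (5). We therefore estimate the series

$$1/Q^*=\overline{Q^*}\sum_{r\ge0}(1-|Q^*|^2)^r$$

without bias, using the random truncation of McLeish (2011) and Rhee and Glynn (2015). Draw an independent integer $\tau\ge0$ with $\mathbb P(\tau\ge r)=2^{-r}$. Take unused noise observations $\eta_0,\dots,\eta_{2\tau}$ and form the signed measure

$$R=\delta_{-\eta_0}\star\Big(\delta_0+\sum_{r=1}^\tau2^r(\delta_0-\delta_{\eta_1-\eta_2})\star\cdots\star(\delta_0-\delta_{\eta_{2r-1}-\eta_{2r}})\Big).\tag{9}$$

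This uses three noise observations on average. Suppose for the moment that the noise sample is unlimited. With independent copies $R_{jk}$ of $R$, define

$$\tilde g_{\ell,h}=W_h\star\tilde\mu_1\star\cdots\star\tilde\mu_\ell,\qquad \tilde\mu_j=\frac1m\sum_{k=1}^m\delta_{Y_{jk}}\star R_{jk}.\tag{10}$$

**Proposition 3.1.** *Under the assumptions of Theorem 2.1, the bounds (8) hold with $\tilde g_{\ell,h}$ in place of $\hat g_{\ell,h}$. Moreover, $\hat g_{\ell,h}=\mathbb E[\tilde g_{\ell,h}\mid Y_1,\dots,Y_n]$ in $\mathbb L^1(\mathbb R)$.*

### 3.2. Adaptive procedure

Let $N=n\wedge\lfloor M/8\rfloor$ and assume $2\ell\le N$. Set

$$\hat D(t)=\frac1N\sum_{k=1}^N\Big(1\wedge\frac{(\varepsilon'_{2k-1}-\varepsilon'_{2k})^2}{t^2}\Big),\qquad \hat h=\min\{t\ge b:\ \hat D(t)\le d_N/2\}.$$

Compute $\tilde g_{\ell,\hat h}$ from $Y_1,\dots,Y_N$ and the remaining noise observations. Let $\tilde F(x)$ be the projection of $\int_{-\infty}^x\tilde g_{\ell,\hat h}$ onto $[0,1]$. If the noise observations run out, set $\tilde F=0$.

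Let $r(\hat F;P,Q)$ denote the squared Kolmogorov risk of an estimator $\hat F$. Let $\mathcal N(Q)$ be the set of probabilities $Q'$ with $Q/2\le Q'\le2Q$.

**Theorem 3.1.** *(i) For all $Q$, all $b>0$ and $\sqrt N\le\ell\le N/2$,*

$$\sup_{P\in\mathcal P(b)}r(\tilde F;P,Q)\le C\varphi_{N,\ell}(b).$$

*(ii) Suppose that $Q$ is not a point mass. For $A\log N\le\ell\le N/2$,*

$$\inf_{\hat F}\ \sup_{P\in\mathcal S(\alpha,L),\ Q'\in\mathcal N(Q)}r(\hat F;P,Q')\asymp\varphi_{n\wedge M,\ell},$$

*where $A$ and the implied constants depend only on $Q,\alpha,L$. This rate is attained by $\tilde F$ with $b=1$.*

## 4. Illustration

Table 1 evaluates Theorem 2.3 for $\ell\to\infty$.

| Noise | Order of $\varphi_{n,\ell}$, capped at 1 | Uniform consistency if and only if |
|---|---|---|
| Finite variance (Gaussian, Laplace, uniform, none) | $\ell/n$ | $\ell=o(n)$ |
| Student, 2 degrees of freedom | $\ell\log\ell/n$ | $\ell=o(n/\log n)$ |
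| Tails of order $x^{-p}$, $0<p<2$ | $\ell^{2-p/2}/n$ | $\ell=o(n^{2/(4-p)})$ |
| Cauchy | $\ell^{3/2}/n$ | $\ell=o(n^{2/3})$ |

TABLE 1. Minimax rates and feasible portfolio sizes.

The first line includes the Jackson density

$$\kappa(x)=\frac3{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4.$$

Its transform equals $1-6u^2+6|u|^3$ for $|u|\le1/2$, equals $2(1-|u|)^3$ for $1/2\le|u|\le1$, and vanishes elsewhere. With this noise $P$ is not identifiable, yet $G_\ell$ is estimated at the noiseless rate. For later use, write $\kappa_b(x)=\kappa(x/b)/b$ and note that

$$0\le\kappa^*(u)\le e^{-u^2}\ \text{ on }\mathbb R,\qquad \kappa^*(u)\ge e^{-Cu^2}\ \text{ for }|u|\le3/4.\tag{11}$$

We do not determine the rate for general noise when $\ell<A\log n$. The next result shows that high frequencies matter again in that range, and locates the transition for Gaussian noise.

**Proposition 4.1.** *(i) If $Q^*$ has compact support, then $\mathcal R_K(\mathcal S(\alpha,L))\ge e^{-C\ell}$ for all $n$ and $\ell$, with $C=C(Q,\alpha)$.*

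*(ii) If $Q$ is standard Gaussian and $\ell\sim\gamma\log n/\log\log n$ with $\gamma>0$, then*

$$\mathcal R_K(\mathcal S(\alpha,L))=n^{-(1\wedge\alpha\gamma)+o(1)}.$$

## 5. Proofs

We use three elementary inequalities. First, $\|\mu\star\nu\|_K\le\|\mu\|_K\|\nu\|_1$. Second, for a probability $\mu$,

$$\|\mu-W_t\star\mu\|_K\le\int|W(y)|\,\mathcal C(\mu,t|y|)\,dy\le C\,\mathcal C(\mu,t).\tag{12}$$

Third, if $\mu^*$ is integrable and vanishes near $0$, Fourier inversion gives

$$\|\mu\|_K\le\int|\mu^*(u)|\,\frac{du}{|u|}.\tag{13}$$

### 5.1. Two lemmas

For a finite signed measure $\mu$, define

$$[\mu]_t=\sup\{\|\phi\star\mu\|_1:\ \|\phi\|_1\le1,\ \phi\text{ has spectrum in }[-2/t,2/t]\}.$$

This seminorm is translation invariant and submultiplicative for convolution. Bernstein's inequality (Section 6) and the choice $\phi=W_{t/2}/2$ give

$$[\delta_x-\delta_y]_t\le2\Big(1\wedge\frac{|x-y|}t\Big),\qquad \sup_{|u|\le1/t}|\mu^*(u)|\le\|W_{t/2}\star\mu\|_1\le2[\mu]_t.\tag{14}$$

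**Lemma 5.1.** *Let $\Xi=\delta_{\varepsilon_1}\star R$ and suppose $D(t)\le1/32$. Then $\mathbb E\big([\Xi-\delta_0]_t^2\big)\le64D(t)$. For $0<|u|\le1/t$,*

$$\mathbb ER^*(u)=1/Q^*(u),\qquad \mathbb E\,\Xi^*(u)=1,\qquad v(u):=\mathbb E|\Xi^*(u)-1|^2\le256D(1/|u|).$$

*Proof.* By (9), (14), independence and Minkowski's inequality,

$$\big(\mathbb E\,[\Xi-\delta_0]_t^2\big)^{1/2}\le2\sqrt{D(t)}+\sum_{r\ge1}2^r\,2^{-r/2}\big(2\sqrt{D(t)}\big)^r\le8\sqrt{D(t)},$$

because $\sqrt{8D(t)}\le1/2$. The same bound justifies taking expectations term by term in $R^*(u)$. This gives $\overline{Q^*(u)}\sum_r(1-|Q^*(u)|^2)^r=1/Q^*(u)$. The bound on $v$ follows from (14) at scale $1/|u|$. $\square$

**Lemma 5.2.** *Let $(\xi_i)$ be a finite family of independent Rademacher variables, and put $\xi_S=\prod_{i\in S}\xi_i$. For any real integrable functions $\nu_S$ indexed by the subsets $S$,*

$$\mathbb E\Big\|\sum_S\xi_S\nu_S\Big\|_K^2\le C\sum_S3^{|S|}\|\nu_S\|_K\|\nu_S\|_1.$$

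*Proof.* Put $H=\sum_S\xi_S\nu_S$ and $\omega=2\sum_S3^{|S|}\|\nu_S\|_K|\nu_S|$. The measure $\omega$ is finite and atomless, and each $\nu_S$ is absolutely continuous with respect to it. For an interval $I$, we have $\nu_S(I)^2\le2\|\nu_S\|_K|\nu_S|(I)$. Bonami's inequality therefore gives $\mathbb EH(I)^4\le\omega(I)^2$.

For $r\ge0$, take nested partitions $\mathcal I_r$ of $\mathbb R$ into $2^r$ intervals of equal $\omega$-mass. Up to an $\omega$-null set, every half-line $(-\infty,x]$ is a disjoint union of at most one interval from each partition. Hence

$$(\mathbb E\|H\|_K^4)^{1/4}\le\sum_{r\ge0}\Big(\sum_{I\in\mathcal I_r}\mathbb EH(I)^4\Big)^{1/4}\le\omega(\mathbb R)^{1/2}\sum_{r\ge0}2^{-r/4}.\qquad\square$$

### 5.2. Proof of Proposition 3.1 and Theorem 2.1

By Lemma 5.1, $\mathbb E\|\tilde g_{\ell,h}\|_1\le2(\mathbb E\,[R]_h)^\ell<\infty$. The conditional expectation of $\tilde g_{\ell,h}$ given the $Y_j$ thus exists in $\mathbb L^1(\mathbb R)$. Comparing Fourier transforms shows that it equals $\hat g_{\ell,h}$. By Jensen's inequality, it is enough to prove (8) for $\tilde g_{\ell,h}$.

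The bias bound follows from (12) and (7), since convolution does not increase $\mathcal C$. For the stochastic bound we may replace $s$ by $s\vee h$, which preserves (7). So assume $s\ge h$. Then $\ell^2D(s)/n\le1/32$, and it suffices to obtain the bound $C(\ell+\ell^2D(s))/n$. We will use $1/m\le2\ell/n$ and $\ell D(h)/m\le1/16$.

Put $\Xi_{jk}=\delta_{\varepsilon_{jk}}\star R_{jk}$ and

$$\mu_j=\frac1m\sum_k\delta_{X_{jk}},\qquad U_j=\tilde\mu_j-\mu_j=\frac1m\sum_k\delta_{X_{jk}}\star(\Xi_{jk}-\delta_0).$$

With $\bar\mu=\mu_1\star\cdots\star\mu_\ell$, we have

$$\tilde g_{\ell,h}-W_h\star G_\ell=W_h\star(\bar\mu-G_\ell)+Z,\qquad Z=W_h\star\big((\mu_1+U_1)\star\cdots\star(\mu_\ell+U_\ell)-\bar\mu\big).$$

**i) The unobserved sample.** We use the averaging argument of Hoeffding (1963). For $a\in(\mathbb Z/m\mathbb Z)^\ell$, the $m$ sums $\sum_jX_{j,k+a_j}$, $k\in\mathbb Z/m\mathbb Z$, are i.i.d. with law $G_\ell$. The average over $a$ of their empirical measures is $\bar\mu$. Convexity and the Dvoretzky–Kiefer–Wolfowitz inequality give

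$$\mathbb E\|W_h\star(\bar\mu-G_\ell)\|_K^2\le4/m\le8\ell/n.\tag{15}$$

**ii) A chaos bound.** Let $t\ge h$, and let $\lambda$ be a finite signed measure such that $\lambda\star W_h$ has spectrum in $[-1/t,1/t]$. We claim that

$$\mathbb E\|\lambda\star Z\|_K^2\le C\|\lambda\|_1\sum_{r=1}^\ell\binom\ell r\Big(\frac{768D(t)}m\Big)^r\,\mathbb E\|\lambda\star\mu_{r+1}\star\cdots\star\mu_\ell\|_K,\tag{16}$$

where an empty convolution is $\delta_0$.

Condition on all the $X_{jk}$. The function $\lambda\star Z$ is affine in each $U_j$. By Lemma 5.1, $\phi\star U_j$ is centered for every integrable $\phi$ with spectrum in $[-1/h,1/h]$. Apply Jensen's inequality to one block at a time, and then use symmetry. The left side of (16) does not decrease when each $U_j$ is replaced by

$$\frac1m\sum_k\xi_{jk}\,\delta_{X_{jk}}\star(\Xi_{jk}-\Xi'_{jk}),$$

where the $\Xi'_{jk}$ are independent copies and the $\xi_{jk}$ are independent Rademacher variables.

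Expand the product. Its terms are indexed by a nonempty set $J$ of blocks and a choice of one index $k_j$ for each $j\in J$. Distinct terms carry distinct monomials $\prod_{j\in J}\xi_{jk_j}$. Let $\nu$ be the coefficient of such a monomial, and let $\mu_{J^c}$ be the convolution of the $\mu_j$ with $j\notin J$. Since $\nu=\nu\star W_{t/2}$, (14) yields

$$\|\nu\|_K\|\nu\|_1\le16\,m^{-2|J|}\,\|\lambda\|_1\,\|\lambda\star\mu_{J^c}\|_K\prod_{j\in J}[\Xi_{jk_j}-\Xi'_{jk_j}]_t^2.$$

The factors of the last product are independent of each other and of the $X_{jk}$. Each has mean at most $256D(t)$. There are $m^{|J|}$ choices of indices for each $J$, so Lemma 5.2 proves (16).

**iii) A bound at each frequency.** Put $q=1-|P^*|^2$. Since $m\ge2$,

$$a(u):=\mathbb E|\mu_j^*(u)|^2=1-(1-1/m)q(u)\le1-q(u)/2.$$

Let $|u|\le1/h$. Given the $X_{jk}$, the $U_j^*(u)$ are independent and centered, with variance $v(u)/m$. Also $\ell v(u)/m\le16$. Therefore

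$$\mathbb E|Z^*(u)|^2\le\Big(a+\frac vm\Big)^\ell-a^\ell\le\frac{\ell v}m\Big(a+\frac vm\Big)^{\ell-1}\le C\,\frac{\ell^2}n\,D(1/|u|)\,e^{-\ell q(u)/2}.\tag{17}$$

In the same way, starting from $(a+v/m)^\ell-(1-q)^\ell$,

$$\mathbb E|(\tilde g_{\ell,h}-W_h\star G_\ell)^*(u)|^2\le C\Big(1\wedge\frac{\ell^2\big(q(u)+D(1/|u|)\big)}n\Big)e^{-\ell q(u)/2}.\tag{18}$$

Both left sides vanish for $|u|>1/h$.

Next let $t_0=(h/2)\vee(s/\ell)$, so that $t_0\le s$, and let $k=\lceil\ell/8\rceil$. By (7), $\mathcal C(G_k,t_0)\le\lceil t_0/h\rceil h/s\le2t_0/s$. Where $q\le1/2$, we have $e^{-\ell q/4}\le e^2(1-q)^k=e^2|G_k^*|^2$. Elsewhere, $e^{-\ell q/4}\le8/\ell$. Esseen's lower bound gives

$$I_0:=\int_{|u|\le1/t_0}e^{-\ell q(u)/4}du\le C\,\frac{\mathcal C(G_k,t_0)}{t_0}+\frac{16}{\ell t_0}\le\frac Cs.\tag{19}$$

**iv) Three frequency bands.** Write $Z=Z_1+Z_2+Z_3$, where

$$Z_1=W_s\star Z,\qquad Z_2=(W_{t_0}-W_s)\star Z,\qquad Z_3=(\delta_0-W_{t_0})\star Z.$$

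For $Z_1$, apply (16) with $\lambda=W_s$ and $t=s$:

$$\mathbb E\|Z_1\|_K^2\le C\big(e^{768\ell D(s)/m}-1\big)\le C\ell^2D(s)/n.$$

The spectrum of $Z_2$ lies in $\{1/(2s)\le|u|\le1/t_0\}$, where $D(1/|u|)\le4s^2u^2D(s)$. By (13), Minkowski's inequality, (17) and (19),

$$\big(\mathbb E\|Z_2\|_K^2\big)^{1/2}\le C\,\frac\ell{\sqrt n}\,s\sqrt{D(s)}\;I_0\le C\ell\sqrt{D(s)/n}.$$

If $t_0=h/2$, then $Z_3=0$. Otherwise $t_0=s/\ell$, and we apply (16) with $\lambda=\delta_0-W_{t_0}$ and $t=h$. By (12), Esseen's upper bound and $\mathbb E|\mu_j^*|\le e^{-q/4}$,

$$\mathbb E\|\lambda\star\mu_{r+1}\star\cdots\star\mu_\ell\|_K\le Ct_0\int_{|u|\le1/t_0}e^{-(\ell-r)q(u)/4}du\le Ce^{r/4}t_0I_0\le\frac{Ce^{r/4}}\ell.$$

Hence

$$\mathbb E\|Z_3\|_K^2\le\frac C\ell\big(e^{C\ell D(h)/m}-1\big)\le\frac{C\ell}n.$$

These three bounds and (15) prove (8). $\square$

### 5.3. Proof of Theorem 2.2

The following lemma transfers a perturbation of the noise to the signal. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

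**Lemma 5.3.** *Let $\ell\ge2$, $D(b)\le1/32$ and $s=b\sqrt\ell$. Suppose $\ell D(s)\ge\rho$ for some $\rho\in(0,1]$. Then there are laws $P_t\in\mathcal G(b)$ and $Q_t\in\mathcal N(Q)$, $0\le t\le1$, with $Q_0=Q$, such that:*

*(a) $P_t\star Q_{t'}=P_{t'}\star Q_t$ for all $t,t'$;*

*(b) $\mathrm{KL}(Q_t,Q_{t'})\le(t-t')^2/(12\ell^2D(s))$;*

*(c) $\|P_1^{\star\ell}-P_0^{\star\ell}\|_K\ge c$ and $\|P_1^{\star\ell}-P_0^{\star\ell}\|^2\ge c/s$, where $c>0$ depends only on $\rho$.*

*Proof.* Constants in this proof may depend on $\rho$. By scaling and translation, assume that $s=1$ and that $0$ is a median of $Q$. Write $D=D(1)$, so that $D\le1/32$ and $b^2=1/\ell\le D/\rho$.

Let $w(x)=1\wedge x^2$ and $V(\mu)=\int w\,d|\mu|$. By (4), $D/4\le V(Q)\le2D$. Since $\sqrt w$ is subadditive,

$$V(\nu_1\star\cdots\star\nu_r)\le r\sum_iV(\nu_i)\prod_{j\ne i}\|\nu_j\|_1.\tag{20}$$

**i) Perturbation of the noise.** Consider

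$$T(x)=\int_0^1e^{-iux}du=e^{-ix/2}\,\frac{\sin(x/2)}{x/2}.$$

We always have $|T(x)-T(y)|^2\le4w(x-y)$. For $|y|\le1$, we also have $|T(x)-T(y)|^2\ge c\,w(x-y)$. Indeed, if $|x|\ge3$, then $|T(x)|\le2/3$ while $|T(y)|\ge0.95$. If $|x|\le3$, both moduli exceed $0.6$ and the arguments differ by $|x-y|/2\le2$.

Since $V(Q)\le1/16$, each of $[-1,0]$ and $[0,1]$ has $Q$-mass at least $7/16$. For each $x$, the inequality $w(x-y)\ge w(x)$ holds for all $y$ in one of these two intervals. It follows that

$$cD\le\mathbb E|T(\varepsilon_1)-T(\varepsilon_2)|^2\le4D.$$

Let $\psi$ be the real or the imaginary part of $T-\int T\,dQ$, whichever has the larger variance under $Q$. Then

$$|\psi|\le2,\qquad \int\psi\,dQ=0,\qquad cD\le\int\psi^2dQ\le2D.$$

Put $\sigma=\psi Q$. The Cauchy–Schwarz inequality with (4), and then Fubini's theorem, give

$$\sup_{|u|\le1}|\sigma^*(u)|\le2D,\qquad \int_0^1|\sigma^*(u)|\,du\ge\Big|\int T\psi\,dQ\Big|\ge\int\psi^2dQ\ge cD.\tag{21}$$

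**ii) Local inversion.** We use a Neumann series, as in the proof of Wiener's lemma, while keeping track of $V$. Let $\check Q$ be the law of $-\varepsilon_1$ and put $B=W_{b/2}\star(\delta_0-Q\star\check Q)$. By symmetry,

$$\delta_0-Q\star\check Q=\tfrac12\,\mathbb E\big[(\delta_0-\delta_{\varepsilon_1-\varepsilon_2})\star(\delta_0-\delta_{\varepsilon_2-\varepsilon_1})\big].$$

Thus (14) gives $\|B\|_1\le4D(b)\le1/8$, and (20) gives $V(B)\le C(b^2+D)\le CD$. Define

$$\nu=\sigma\star\check Q\star\sum_{r\ge0}B^{\star r}.$$

Then $\nu(\mathbb R)=0$ and $\|\nu\|_1\le3$. By (20), $V(\nu)\le CD$. On $[-1/b,1/b]$ we have $B^*=1-|Q^*|^2$, so that $\nu^*=\sigma^*/Q^*$ there.

**iii) Positivity.** Let $\theta=c_1/(\ell D)$ with $0<c_1\le\rho/6$. Then $\theta\le1/6$ and $\theta\|\nu\|_1\le1/2$. The compound geometric law

$$\Lambda=(1-\theta\|\nu\|_1)\sum_{r\ge0}(\theta|\nu|)^{\star r}$$

satisfies $\Lambda\star\theta|\nu|\le\Lambda$. Hence $\Lambda\star(\delta_0+t\theta\nu)$ is a probability for $0\le t\le1$. By (20), $V(\Lambda)\le C\theta V(\nu)\le Cc_1/\ell$. We fix $c_1$, depending only on $\rho$, so that $V(\Lambda)\le1/(4\ell)$. Set

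$$P_t=\kappa_b\star\Lambda\star(\delta_0+t\theta\nu),\qquad Q_t=(1+t\theta\psi)Q.$$

By (11), $P_t\in\mathcal G(b)$. Since $|\theta\psi|\le1/3$, $Q_t\in\mathcal N(Q)$. We have $P_t^*=P_0^*Q_t^*/Q^*$ on $[-1/b,1/b]$ and $P_t^*=0$ elsewhere, which proves (a). Property (b) follows from

$$\mathrm{KL}(Q_t,Q_{t'})\le\chi^2(Q_t,Q_{t'})\le3(t-t')^2\theta^2D.$$

**iv) Separation.** Let $0\le u\le1$. Then $|\Lambda^*(u)|\ge1-2V(\Lambda)\ge1-1/(2\ell)$. With (11), this gives $|P_0^*(u)|^\ell\ge c$.

By (21) and $|Q^*(u)|^2\ge15/16$, the number $z=\theta\nu^*(u)$ satisfies $\ell|z|\le3c_1\le1/2$. Hence $|(1+z)^\ell-1|\ge\ell|z|/2$. For $\Delta=P_1^{\star\ell}-P_0^{\star\ell}$, we obtain

$$\int_0^1|\Delta^*(u)|\,du\ge c\,\ell\theta\int_0^1|\sigma^*(u)|\,du\ge c.$$

Plancherel's formula now gives $\|\Delta\|^2\ge\|W_{1/2}\star\Delta\|^2\ge c$. Finally,

$$\|W_{1/2}\star\Delta\|^2\le\|W_{1/2}\star\Delta\|_1\,\|W_{1/2}\star\Delta\|_\infty\le4\,\|W_{1/2}'\|_1\,\|\Delta\|_K.$$

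This proves (c). $\square$

*Proof of Theorem 2.2.* Let $s=b\sqrt\ell$. First take the Gaussian laws with variance $b^2$ and means $0$ and $b/\sqrt n$. Both belong to $\mathcal G(b)$. Adding noise does not increase $\mathrm{KL}$, so the two sample laws have divergence at most $1/2$. The two targets are Gaussian with variance $s^2$, and their means differ by $s\sqrt{\ell/n}$. The two-point inequality gives

$$\mathcal R_K(\mathcal G(b))\ge c\,(1\wedge\ell/n),\qquad \mathcal R_2(\mathcal G(b))\ge c\,(1\wedge\ell/n)/s.$$

This proves the theorem when $\ell D(s)<1$.

If $\ell D(s)\ge1$, then $\ell\ge32$ and Lemma 5.3 applies with $\rho=1$. Divide $[0,1]$ into $J=\lceil\sqrt{n/(\ell^2D(s))}\,\rceil$ equal intervals. By (c) and the triangle inequality, the endpoints $t,t'$ of one of them satisfy

$$\|P_t^{\star\ell}-P_{t'}^{\star\ell}\|_K\ge c/J.$$

By (a), the corresponding laws of $Y_1$ are $P_0\star Q_t$ and $P_0\star Q_{t'}$. By (b), the two sample laws have divergence at most $1/12$. Hence

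$$\mathcal R_K(\mathcal G(b))\ge c/J^2\ge c\,\big(1\wedge\ell^2D(s)/n\big).$$

The same argument in $\mathbb L^2$ gives $\mathcal R_2(\mathcal G(b))\ge c/(sJ^2)$. $\square$

### 5.4. Proof of Theorem 2.3

The lower bounds, including necessity in (iii), follow from Theorem 2.2 and the inclusions of Section 2.4. In (ii) and (iii), we use $\mathcal G(b')$ with a fixed, sufficiently large $b'$.

Let $h_n^+=\min\{t\ge b:D(t)\le d_n/4\}$. For use in Section 5.5, we prove the upper bounds for $\tilde g_{\ell,h}$, uniformly over $h\in[h_n,h_n^+]$. Jensen's inequality transfers them to $\hat g_{\ell,h}$.

Each such $h$ is admissible, and either $h=b$ or $D(h)\ge d_n/4$. In the second case, the monotonicity properties of $D$ give $1\wedge h^2/s^2\le D(s)/D(h)$ for every $s>0$. Thus, in both cases,

$$1\wedge\frac{h^2}{b^2\ell}\le1\wedge\Big(\frac1\ell+\frac{4D(b\sqrt\ell)}{d_n}\Big).\tag{22}$$

The right side is at most $C\varphi_{n,\ell}(b)$ when $\ell\ge\sqrt n$.

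*Case $P\in\mathcal P(b)$.* The Kolmogorov–Rogozin inequality gives $\mathcal C(G_k,h)\le C\lceil h/b\rceil/\sqrt k$. Hence (7) holds with $s=cb\sqrt\ell$. Now (8) and (22) prove the upper bound in (i), with no condition on $D(b)$.

If $\ell\to\infty$ and $\varphi_{n,\ell}\to0$, the right side of (22) tends to $0$. This proves sufficiency in (iii) for $\mathcal P(b)$. By the Cauchy–Schwarz inequality, $\mathcal S(\alpha,L)\subset\mathcal P(b)$ for small $b$, which completes (iii).

*Case $f\in\mathcal S(\alpha,L)$, with $b=1$.* Constants may now depend on $Q,\alpha,L$. We first show that, for some $\beta=\beta(\alpha,L)>0$,

$$|f^*(u)|^2\le(1+u^2)^{-\beta}\quad\text{for all }u.\tag{23}$$

Choose $u_0>0$ with $L(1+u_0^2)^{-\alpha/2}\le1/2$. For $|u|\ge u_0$, we have $|f^*(u)|^2\le\frac12(1+u^2)^{-\alpha/2}$. Since $|f^*|^2$ is a real characteristic function, $q(2u)\le4q(u)$. Repeated doubling gives $q(u)\ge u^2/(8u_0^2)$ for $|u|\le u_0$. So (23) holds with $\beta=(\alpha/2)\wedge(8u_0^2)^{-1}$.

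By taking $A$ large, we may assume that $\ell$ exceeds any fixed constant. Then (23) gives $\|g_{\lceil\ell/8\rceil}\|_\infty\le C/\sqrt\ell$, so (7) holds with $s=c\sqrt\ell$. The stochastic part of the Kolmogorov risk is therefore at most $C\varphi_{n,\ell}$.

For the MISE, note that $h\ge1$. On $[-1,1]$, we have $q(u)\ge cu^2$ and $D(1/|u|)\le(1+\ell u^2)D(\sqrt\ell)$. Using also $\ell q\le4e^{\ell q/4}$ in (18), we get

$$\mathbb E\|\tilde g_{\ell,h}-W_h\star g_\ell\|^2\le C\varphi_{n,\ell}\int(1+\ell u^2)e^{-c\ell u^2}du\le C\varphi_{n,\ell}/\sqrt\ell.$$

It remains to bound the two biases. If $\ell\ge\sqrt n$, we apply (22) to (8) and to

$$\|W_h\star g_\ell-g_\ell\|^2\le\int(1\wedge4h^2u^2)(1+u^2)^{-\beta\ell}du\le\frac C{\sqrt\ell}\Big(1\wedge\frac{h^2}\ell\Big).$$

If $\ell<\sqrt n$, then $d_n=1/32$, so $h_n^+$ depends only on $Q$. The bias has spectrum in $\{|u|\ge1/(2h_n^+)\}$. By (13), Plancherel's formula and (23), both of its squared norms are at most $Ce^{-c\ell}$. This is at most $C/n$ when $A$ is large, which proves (ii). $\square$

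### 5.5. Proof of Theorem 3.1

*Upper bounds.* The variable $\hat D(t)$ has mean $D(t)$ and variance at most $D(t)/N$. If $\hat h<h_N$, then $D(h_N)=d_N$ and $\hat D(h_N)\le d_N/2$. If $\hat h>h_N^+$, then $\hat D(h_N^+)>d_N/2$, although $D(h_N^+)\le d_N/4$. Chebyshev's inequality gives

$$\mathbb P\big(\hat h\notin[h_N,h_N^+]\big)\le\frac8{Nd_N}\le\frac{256\,\ell}N.$$

The number of noise observations needed for (10) has mean at most $3N$ and variance at most $8N$. At least $6N$ are available, so they run out with probability at most $1/N$. Since the loss is at most $1$, these two events contribute at most $C\ell/N$ to the risk.

Extend the noise sample to an infinite i.i.d. sequence. Outside the two events, the loss is at most that of $\tilde g_{\ell,\hat h}$ computed from this sequence. The bandwidth $\hat h$ is independent of the other variables used in (10). Conditioning on $\hat h$ and applying Section 5.4 with sample size $N$ gives both upper bounds.

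The bound in (ii) is uniform over $\mathcal N(Q)$. Indeed, Section 5.4 involves the noise only through $D$, and replacing $Q$ by $Q'\in\mathcal N(Q)$ changes $D$ by a factor between $1/4$ and $4$.

*Lower bound.* Fix $b$ with $b^2\ge\alpha+\pi$ and $D(b)\le1/32$. Theorem 2.2 gives the lower bound $c\varphi_{n,\ell}$, since the noise sample is uninformative when $Q'=Q$ is known.

As $Q$ is not a point mass, $\ell D(b\sqrt\ell)\ge D(b)>0$. Apply Lemma 5.3 with $\rho=D(b)$, and choose $t,t'$ as in the proof of Theorem 2.2, with $M$ in place of $n$. Following the idea of Neumann (1997), compare the two models $(P_t,Q_{t'})$ and $(P_{t'},Q_t)$. By (a), they give the same law to the $Y_j$. By (b), their noise samples have divergence at most $1/12$. The risk is thus at least

$$c\,\big(1\wedge\ell^2D(b\sqrt\ell)/M\big)\ge c\,\varphi_{M,\ell},$$

with constants depending on $Q$ and $\alpha$. $\square$

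### 5.6. Proof of Proposition 4.1

Constants may depend on $Q,\alpha,L$.

*Lower bounds.* Let $b^2=\alpha+4\pi$, let $u_1\ge2$, and put $\eta=\frac12(1+(u_1+1)^2)^{-\alpha/2}$. Consider the densities

$$f_0=\kappa_b,\qquad f_1(x)=\kappa_b(x)(1+\eta\cos u_1x).$$

The transform of $f_1$ consists of three bumps with disjoint supports, centered at $0$ and $\pm u_1$. On the central one, $|f_1^*|^2(1+u^2)^\alpha\le e^{-4\pi u^2}$. On the others, whose total length is less than $4$, it is at most $1/16$. So $f_0,f_1\in\mathcal S(\alpha,L)$. Disjointness also gives

$$(f_1^{\star\ell}-f_0^{\star\ell})(x)=2(\eta/2)^\ell\,\kappa_b^{\star\ell}(x)\cos u_1x.$$

By Fourier inversion and (11), $\kappa_b^{\star\ell}\ge c/\sqrt\ell$ on $[-1,1]$. Integrating over $|x|\le\pi/(2u_1)$ yields

$$\|f_1^{\star\ell}-f_0^{\star\ell}\|_K\ge\frac{c\,(\eta/2)^\ell}{u_1\sqrt\ell}.\tag{24}$$

If $Q^*$ has compact support, a large fixed $u_1$ gives $f_0\star Q=f_1\star Q$. Then (24) proves (i).

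For Gaussian noise, take $u_1=2\sqrt{\log n}$ and $\Delta=(f_1-f_0)\star Q$. The Cauchy–Schwarz inequality and Plancherel's formula give

$$\|\Delta\|_1\le C\big(\|\Delta^*\|+\|(\Delta^*)'\|\big)\le Cu_1e^{-(u_1-1)^2/2}=o(1/n).$$

Since $C^\ell=n^{o(1)}$, the square of the bound (24) is $n^{-\alpha\gamma+o(1)}$, and the two-point inequality applies. Theorem 2.2 supplies the other lower bound, $c/n$.

*Upper bound in (ii).* Use formula (5) with $h=(\log\log n/\log n)^{1/2}$. For Gaussian noise it defines a Schwartz function for every $h$. On $[-1/h,1/h]$, we have $|Q^*|^{-2}\le n^{o(1)}$. There, the product in (5) has mean $G_\ell^*(u)$ and variance at most

$$(1+n^{o(1)}/m)^\ell-1=n^{-1+o(1)}.$$

Take $b=1$, so that $h_n$ is constant for large $n$. Theorem 2.1 with $s=h_n$ bounds the mean squared stochastic error of $\hat g_{\ell,h_n}$ by $C\ell^2/n$. The difference between the stochastic errors at $h$ and at $h_n$ has spectrum in $\{1/(2h_n)\le|u|\le1/h\}$. By (13), its mean squared Kolmogorov norm is at most $n^{-1+o(1)}$. Finally, (13) gives

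$$\|W_h\star G_\ell-G_\ell\|_K\le\int_{|u|\ge1/(2h)}L^{\ell/2}|u|^{-\alpha\ell-1}du=n^{-\alpha\gamma/2+o(1)}.\qquad\square$$

## 6. Appendix

The proofs use the following classical results.

1. **Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical measure $\hat\mu$ of $m$ i.i.d. variables with law $\mu$ satisfies $\mathbb P(\|\hat\mu-\mu\|_K>x)\le2e^{-2mx^2}$. Hence $\mathbb E\|\hat\mu-\mu\|_K^2\le1/m$.

2. **Bonami's inequality** (Bonami, 1970). For real $a_S$, and $\xi_S$ as in Lemma 5.2,
$$\Big(\mathbb E\Big|\sum_Sa_S\xi_S\Big|^4\Big)^{1/2}\le\sum_S3^{|S|}a_S^2.$$

3. **Bernstein's inequality** (Nikol'skii, 1975). If $\phi\in\mathbb L^1(\mathbb R)$ has spectrum in $[-a,a]$, then $\|\phi'\|_1\le a\|\phi\|_1$.

4. **Esseen's bounds** (Petrov, 1995). For a probability $\mu$ and $t>0$,
$$ct\int_{|u|\le1/t}|\mu^*(u)|^2du\le\mathcal C(\mu,t)\le Ct\int_{|u|\le1/t}|\mu^*(u)|\,du.$$

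5. **Kolmogorov–Rogozin inequality** (Petrov, 1995). For a probability $\mu$, we have $\mathcal C(\mu^{\star k},t)\le C\{k(1-\mathcal C(\mu,t))\}^{-1/2}$.

6. **Two-point inequality** (Tsybakov, 2009). Suppose two models have targets at distance at least $r$ in some norm. Suppose also that their sample laws have $\mathrm{KL}$ at most $1/2$, or $\|\cdot\|_1$-distance at most $1$. Then every estimator has maximal mean squared error at least $cr^2$ in that norm.

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49, 615-649.

Bonami, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 335-402.

Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 83, 1184-1186.

Chesneau, C., Comte, F., Mabon, G. and Navarro, F. (2015). Estimation of convolution in the model with noise. *J. Nonparametr. Stat.*, 27, 286-315.

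Chesneau, C., Comte, F. and Navarro, F. (2013). Fast nonparametric estimation for convolutions of densities. *Canad. J. Statist.*, 41, 617-636.

Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. *Ann. Statist.*, 39, 2477-2501.

Dattner, I. and Reiser, B. (2013). Estimation of distribution functions in measurement error models. *J. Statist. Plann. Inference*, 143, 479-493.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19, 1257-1272.

Frees, E. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89, 517-525.

Giné, E. and Mason, D.M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.*, 35, 1105-1145.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13-30.

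Krätschmer, V. and Zähle, H. (2011). Sensitivity of risk measures with respect to the normal approximation of total claim distributions. *Insurance Math. Econom.*, 49, 335-344.

Lauer, A. and Zähle, H. (2015). Nonparametric estimation of risk measures of collective risks. arXiv:1504.02693.

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, 18, 1269-1283.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 17, 301-315.

Neumann, M.H. (1997). On the effect of estimating the error density in nonparametric deconvolution. *J. Nonparametr. Stat.*, 7, 307-330.

Nikol'skii, S.M. (1975). *Approximation of Functions of Several Variables and Imbedding Theorems.* Springer.

Petrov, V.V. (1995). *Limit Theorems of Probability Theory.* Oxford University Press.

Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 1026-1043.

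Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Stat.*, 16, 925-935.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.
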